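# Vertex Gaps and the Convergence of Perturbed Central Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Holder characterized the convergence of a perturbed central path in linear programming when the cost vector moves along a line, and he left the case of nonlinear cost perturbations open. We settle that case. For a fixed constraint matrix, any strictly feasible data and any positive barrier parameters, the central points converge exactly when the right-hand sides and an explicit vector of normalized optimality gaps converge. The gaps are taken at the vertices and extreme rays of the limiting feasible region. They form a bi-Lipschitz coordinate system, so they also determine the error up to a constant factor. For convergent data whose limit is strictly dual feasible, we characterize the convergence of whole paths as sets. Finally, we let the matrix vary too, with the data tending to a strictly feasible primal-dual pair and the barrier parameter tending to zero. If every edge of the optimal face is nondegenerate, a gap test is still necessary and sufficient. If some edge is degenerate, no family of piecewise rational functions of the data characterizes convergence.

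**Keywords:** Central Path, Analytic Center, Sensitivity Analysis, Matrix Perturbations, Linear Programming

## 1 Introduction

A path-following method with an infeasible start changes the right-hand side and the cost while it reduces the barrier parameter. Its targets therefore lie on the central paths of a sequence of different linear programs, and their convergence depends on the relative speeds of the perturbations. Background on the central path can be found in [12].

We study the pair

$$\min\{cx: Ax=b,\ x\ge0\}\quad\text{and}\quad\max\{yb: yA+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$, and $c,y,s$ are rows. The primal feasible region is $\mathcal P_b$, and the primal optimal set is $\mathcal P^*$. Both programs are strictly feasible exactly when $(b,c)$ lies in $\mathcal G=\mathcal G^1\times\mathcal G^2$, where

$$\mathcal G^1=\{Ax:x>0\},\qquad \mathcal G^2=\{yA+s:s>0\}.$$

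These are open convex cones, and we call their elements *admissible*. For $\mu>0$ and $(b,c)\in\mathcal G$, the *central point* $x(\mu,b,c)$ is the unique solution of

$$Ax=b,\qquad x>0,\qquad x^{-1}-c/\mu\in\operatorname{row}(A),\tag{1}$$

where $x^{-1}$ is the row of reciprocals of $x$. It is a smooth function of the data and equals $x(1,b,c/\mu)$. The dual central point is given by $s=\mu x^{-1}$ and $yA+s=c$. The primal central path is $PCP_{(b,c)}=\{x(\mu,b,c):\mu>0\}$.

For fixed data, the path tends to the analytic center of $\mathcal P^*$ as $\mu\downarrow0$ [8]. For moving data, Holder proved the following characterization. (We use the numbering of the May 2002 version of [5].)

**Theorem 1.1 (Holder [5, Theorem 3.2])** *Let $(b,c)\in\mathcal G$, $b^k\to b$, $\mu^k\downarrow0$ and $\tau^k\downarrow0$, and fix a direction $\delta c$. If $\delta c\,x$ is constant on $\mathcal P^*$, then $x(\mu^k,b^k,c+\tau^k\delta c)$ tends to the analytic center of $\mathcal P^*$. Otherwise this sequence converges if and only if $\mu^k/\tau^k$ converges in $[0,\infty]$.*

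For general sequences $c^k$, Holder gave a recursive sufficient condition, showed that it is not necessary, and posed the characterization as an open question.

Throughout, $\|\cdot\|$ is the maximum norm or its operator norm, $e$ is the vector of ones, and $1/\infty=0$. A set subscript selects components or columns. The support of a vector is $\sigma(x)$, and $\sigma(F)$ is the union of the supports of the points of a set $F$. A nonempty face $F$ of $\mathcal P_b$ consists of the feasible points supported in $\sigma(F)$, and its dimension is that of $\operatorname{null}(A_{\sigma(F)})$.

The paper has three aims. The first is to answer Holder's question. Theorem 3.2 characterizes the convergence of $x(\mu^k,b^k,c^k)$ for all sequences with $\mu^k>0$ and $(b^k,c^k)\in\mathcal G$. Neither $\mu^k$ nor $c^k$ has to converge or be bounded, and the limiting feasible region may be unbounded or fail to be strictly feasible. The theorem also identifies the limit and gives matching upper and lower error bounds.

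The second aim concerns whole paths. For $b^k\to b$ and $c^k\to c\in\mathcal G^2$, Theorem 4.1 decides when the paths converge as sets and lists all possible limits.

The third aim is to let $A$ move as well, with admissible limiting data and $\mu^k\to0$. Theorem 5.2 shows that convergence can then be tested by piecewise rational functions of the data exactly when $A_{\sigma(E)}$ has rank $m$ for every edge $E$ of $\mathcal P^*$.

Besides [5], several earlier works are close to ours. Mizuno, Todd and Ye [10] study cluster points of perturbed centers. Monteiro and Tsuchiya [11] and Holder, Sturm and Zhang [6] give sufficient conditions under linear perturbations, and the uniform estimate (2) below goes back to [6]. The correspondence between $c/\mu$ and interior points is the Legendre transform of Bayer and Lagarias [2]. Near-optimal level sets determine each component of a central point up to a factor depending on $n$ [1], which by itself does not decide convergence.

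For a fixed polytope, convergence of our gap vector amounts to convergence in a polyhedral compactification of the space of costs. Ji and Schilling [7] prove that an exponential moment map extends to a homeomorphism from this compactification onto the polytope. The topological content of Corollary 3.1, for a bounded region, is the analogue of their theorem for the logarithmic barrier. Limiting trajectories that break along faces appear in Megiddo and Shub [9] and in De Loera, Sturmfels and Vinzant [3]. To our knowledge, the two-sided bounds and the characterizations in Theorems 3.2, 4.1 and 5.2 are new.

## 2 Preliminary Results

We first separate the effect of $b$ from that of $c/\mu$, using a classical bound.

**Lemma 2.1 (Dikin [4], Stewart [13], Todd [14])** *As $D$ ranges over the positive diagonal matrices, the matrices $M_D=DA^T(ADA^T)^{-1}$ form a bounded set.*

Fix $\chi\ge1$ that bounds $\|M_D\|$ and $\|\mathrm{Id}-M_DA\|$ for all such $D$. If $A$ has no rows, we read $M_DA$ as zero.

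**Lemma 2.2** *Let $(b(t),w(t))$ be a differentiable curve in $\mathcal G$, and let $x=x(1,b(t),w(t))$.*

1. *If $w$ is constant, then $\|\dot x\|\le\chi\|\dot b\|$.*
2. *If $b$ is constant, then for each $i$ there is a $q\in\operatorname{null}(A)$ such that $\dot x_i=-\chi\dot wq$ and $|q_j|\le x_j^2$ for all $j$.*

**Proof:** Let $D=\operatorname{diag}(x_1^2,\dots,x_n^2)$. Differentiating (1) gives $A\dot x=\dot b$ and $D^{-1}\dot x+\dot w^T\in\operatorname{col}(A^T)$. Hence

$$\dot x=M_D\dot b-Q\dot w^T,\qquad Q=(\mathrm{Id}-M_DA)D.$$

This proves the first statement. The matrix $Q$ is symmetric, $AQ=0$, and $|Q_{ij}|\le\chi x_j^2$. For the second statement, take $q$ to be column $i$ of $Q/\chi$. ∎

Since $\mathcal G^1$ is convex, integration along a segment gives

$$\|x(\mu,b,c)-x(\mu,b',c)\|\le\chi\|b-b'\|.\tag{2}$$

The closure of $\mathcal G^1$ is $\{b:\mathcal P_b\neq\emptyset\}$. By (2), $x(\mu,\cdot,c)$ extends continuously to this closure. We keep the same notation for the extension, which still satisfies (2).

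**Lemma 2.3** *Let $\mathcal P_b\ne\emptyset$, $I=\sigma(\mathcal P_b)$, $\mu>0$ and $c\in\mathcal G^2$. Then $x=x(\mu,b,c)$ lies in $\mathcal P_b$, has support $I$, and satisfies $x_I^{-1}-c_I/\mu\in\operatorname{row}(A_I)$.*

**Proof:** Choose $p\in\mathcal P_b$ with support $I$, and let $x'=x(\mu,b+\epsilon Ae,c)$. Then $x'\to x$ as $\epsilon\downarrow0$, so $x\in\mathcal P_b$. Since $p+\epsilon e-x'\in\operatorname{null}(A)$, (1) gives

$$\sum_{i\in I}p_i/x_i'\le n+c(p+\epsilon e-x')/\mu.$$

The right side stays bounded, so $x_I>0$. Now restrict the last condition in (1) to $I$ and pass to the limit. ∎

Thus $x_I$ is the ordinary central point of the *reduced program*, obtained by deleting the columns outside $I$ and then any redundant rows. The data of the reduced program are admissible.

Now fix $b$ with $\mathcal P_b\neq\emptyset$. Let $V$ be the set of vertices of $\mathcal P_b$. Let $R$ be the set of extreme directions of $\{r\ge0:Ar=0\}$, scaled so that $e^Tr=1$. Then $\mathcal P_b=\operatorname{conv}V+\operatorname{cone}R$. We write $Z$ for the disjoint union of $V$ and $R$. For $c\in\mathcal G^2$, the *gaps* are

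$$g_v(c)=cv-\min_{u\in V}cu\ge0\quad(v\in V),\qquad g_r(c)=cr>0\quad(r\in R).$$

**Definition 2.1** *The gap vector $\Phi_b(\mu,c)\in\mathbb R^Z$ has the entries*

$$\phi_v(\mu,c)=\frac{\mu}{\mu+g_v(c)}\quad(v\in V),\qquad\phi_r(\mu,c)=\frac{\mu}{g_r(c)}\quad(r\in R).$$

The gap vector can be recovered from the central point. For $u,x\ge0$ put

$$\ell_u(x)=\sum_{i\in\sigma(u)}u_i/x_i\in[0,\infty],$$

and for $x\in\mathcal P_b$ put $\kappa(x)=\min_{v\in V}\ell_v(x)$. Write $x=\sum_z\alpha_zz$ with $\alpha\ge0$ and $\sum_{v\in V}\alpha_v=1$. Then $\sum_{\alpha_z>0}\alpha_z\ell_z(x)=|\sigma(x)|$, so

$$0\le\kappa(x)\le n.\tag{3}$$

Define $\Psi:\mathcal P_b\to\mathbb R^Z$ by

$$\psi_v(x)=\frac1{1+\ell_v(x)-\kappa(x)},\qquad\psi_r(x)=\frac1{\ell_r(x)}.$$

Note that $\psi_z(x)>0$ exactly when $\sigma(z)\subseteq\sigma(x)$.

**Lemma 2.4** *The map $\Psi$ is Lipschitz on $\mathcal P_b$, and $\Psi(x(\mu,b,c))=\Phi_b(\mu,c)$ for all $\mu>0$ and $c\in\mathcal G^2$.*

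**Proof:** Put $f_v=1/(1+\ell_v)$ and $f_r=1/\ell_r$. These functions are continuous on the nonnegative orthant. For $x>0$ and $i\in\sigma(z)$ we have $f_z\le x_i/z_i$, and therefore

$$0\le\partial f_z/\partial x_i=z_if_z^2/x_i^2\le1/z_i.$$

The other partial derivatives vanish, so each $f_z$ is Lipschitz. On $\mathcal P_b$ we have $\max_vf_v=1/(1+\kappa)\ge1/(n+1)$, so $\kappa$ is Lipschitz as well. Finally, $\psi_r=f_r$ and $\psi_v=f_v/(1-\kappa f_v)$. Here $f_v$ and $\kappa$ are bounded, and the denominator is at least $1/(n+1)$. Hence $\Psi$ is Lipschitz.

Let $x=x(\mu,b,c)$. Lemma 2.3 gives $cr/\mu=\ell_r(x)$ for $r\in R$, and $c(u-u')/\mu=\ell_u(x)-\ell_{u'}(x)$ for $u,u'\in\mathcal P_b$. Consequently

$$\frac{cu-\min_{v\in V}cv}{\mu}=\ell_u(x)-\kappa(x)\qquad(u\in\mathcal P_b),\tag{4}$$

and the identity follows. ∎

## 3 Characterizing Convergence Under Nonlinear Perturbations

The main work of this section is to show that $\Psi$ has a Lipschitz inverse. To do so, we expand the vectors $q$ of Lemma 2.2 in terms of $Z$, with coefficients that remain under control near the boundary of $\mathcal P_b$.

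**Lemma 3.1** *Let $b\in\mathcal G^1$. There is a constant $C_1=C_1(A,b)$ with the following property. If $x\in\mathcal P_b$, $x>0$, $q\in\operatorname{null}(A)$ and $|q_j|\le x_j^2$ for all $j$, then there are real numbers $\lambda_z$ with*

$$q=\sum_{z\in Z}\lambda_zz,\qquad\sum_{v\in V}\lambda_v=0,\qquad\sum_{z\in Z}\frac{|\lambda_z|}{\psi_z(x)^2}\le C_1.$$

**Proof:** The cone $K=\{(u,t)\ge0:Au=tb\}\subset\mathbb R^{n+1}$ is generated by the vectors $\tilde v=(v,1)$ and $\tilde r=(r,0)$. Choose $\beta\ge1$ so that all positive entries of these generators lie in $[1/\beta,\beta]$. Put $\tilde x=(x,1)$ and $\tilde q=(q,0)$.

Write $\tilde x=\sum_z\alpha_z\tilde z$ with $\alpha\ge0$, and set

$$p=|Z|\,\beta\sum_z\alpha_z^2\tilde z\in K.$$

The Cauchy–Schwarz inequality and the choice of $\beta$ give, for every $j$,

$$\tilde x_j^2\le|Z|\sum_z\alpha_z^2\tilde z_j^2\le p_j\le|Z|\beta^2\sum_z\alpha_z^2\tilde z_j^2\le|Z|\beta^2\tilde x_j^2.$$

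Hence the vectors $p^\pm=(p\pm\tilde q)/2$ lie in $K$ and satisfy $p_j^\pm\le|Z|\beta^2\tilde x_j^2$.

Write $p^\pm=\sum_z\theta_z^\pm\tilde z$ with $\theta^\pm\ge0$. Since $\kappa\ge0$, we have $1/\psi_z(x)\le\sum_j\tilde z_j/\tilde x_j$. A second use of Cauchy–Schwarz gives

$$\sum_z\frac{\theta_z^\pm}{\psi_z(x)^2}\le\sum_z\theta_z^\pm\Big(\sum_j\tilde z_j\Big)\Big(\sum_j\frac{\tilde z_j}{\tilde x_j^2}\Big)\le(n+1)\beta\sum_j\frac{p_j^\pm}{\tilde x_j^2}\le(n+1)^2|Z|\beta^3.$$

Take $\lambda=\theta^+-\theta^-$. Then $\tilde q=\sum_z\lambda_z\tilde z$, and the last coordinate of this equation says that $\sum_v\lambda_v=0$. ∎

**Theorem 3.1** *Let $\mathcal P_b\neq\emptyset$. There is a constant $C=C(A,b)$ such that, for all $\mu,\mu'>0$ and $c,c'\in\mathcal G^2$,*

$$C^{-1}\|\Phi_b(\mu,c)-\Phi_b(\mu',c')\|\le\|x(\mu,b,c)-x(\mu',b,c')\|\le C\|\Phi_b(\mu,c)-\Phi_b(\mu',c')\|.$$

**Proof:** The first inequality follows from Lemma 2.4. The second is trivial if $\mathcal P_b$ is a point. Otherwise we pass to the reduced program, which has the same gaps, and so assume that $b\in\mathcal G^1$.

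Put $w_t=(1-t)c/\mu+tc'/\mu'$ for $0\le t\le1$. Let $x(t)=x(1,b,w_t)$ and $\phi_z(t)=\phi_z(1,w_t)=\psi_z(x(t))$, and let $\varepsilon=\max_z|\phi_z(0)-\phi_z(1)|$. The function $\zeta(t)=\min_vw_tv$ is concave and piecewise linear. Away from its breakpoints,

$$\dot wv-\dot\zeta=-\dot\phi_v/\phi_v^2,\qquad\dot wr=-\dot\phi_r/\phi_r^2.$$

For a given $i$, take $q$ from Lemma 2.2 and expand it by Lemma 3.1. The terms containing $\dot\zeta$ cancel because $\sum_v\lambda_v=0$. Thus $\dot x_i=\chi\sum_z\lambda_z\dot\phi_z/\phi_z^2$, and

$$\|x(1)-x(0)\|\le\chi C_1\sum_{z\in Z}\int_0^1|\dot\phi_z|\,dt.$$

It suffices to show that each integral is at most $5\varepsilon$.

For $r\in R$ the function $\phi_r$ is monotone, so its integral is at most $\varepsilon$. For $v\in V$ the function $g_v(w_t)$ is convex. Hence $\phi_v$ is first nondecreasing and then nonincreasing, and its integral equals $2\max_t\phi_v(t)-\phi_v(0)-\phi_v(1)$. The required bound therefore follows from

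$$\phi_v(t)\le\max\{\phi_v(0),\phi_v(1)\}+2\varepsilon.\tag{5}$$

If $\varepsilon\ge1/2$, then (5) holds because $\phi_v\le1$. Otherwise choose $u\in V$ with $g_u(w_0)=0$. Then $\phi_u(1)\ge1-\varepsilon$, so $g_u(w_1)\le2\varepsilon$, and

$$g_v(w_t)\ge w_t(v-u)=(1-t)g_v(w_0)+t\big(g_v(w_1)-g_u(w_1)\big)\ge\min\{g_v(w_0),g_v(w_1)\}-2\varepsilon.$$

The function $g\mapsto1/(1+g)$ is decreasing and 1-Lipschitz on $[0,\infty)$, so (5) follows. ∎

**Corollary 3.1** *The map $\Psi$ is a bi-Lipschitz bijection from $\mathcal P_b$ onto a closed subset of $\mathbb R^Z$.*

**Proof:** A point $x\in\mathcal P_b$ with support $I=\sigma(\mathcal P_b)$ equals $x(1,b,c)$ for any $c>0$ with $c_I=x_I^{-1}$. By Theorem 3.1, $\Psi$ is bi-Lipschitz on the set of these points. This set is dense in $\mathcal P_b$ and $\Psi$ is continuous, so the bounds hold on all of $\mathcal P_b$. The image is complete and hence closed. ∎

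We can now prove the main theorem.

**Theorem 3.2** *Let $\mu^k>0$ and $(b^k,c^k)\in\mathcal G$ be arbitrary, and put $x^k=x(\mu^k,b^k,c^k)$. Then $x^k$ converges if and only if*

1. *$b^k$ converges to some $b$, and*
2. *$\Phi_b(\mu^k,c^k)$ converges to some $\hat\Phi\in\mathbb R^Z$.*

*In that case the limit is $\hat x=\Psi^{-1}(\hat\Phi)$, and there is a constant $C'$, depending only on $A$ and $b$, such that for every $k$*

$$E_k/C'\le\|x^k-\hat x\|\le C'E_k,\qquad E_k=\|b^k-b\|+\|\Phi_b(\mu^k,c^k)-\hat\Phi\|.\tag{6}$$

*The support of $\hat x$ is $S=\bigcup\{\sigma(z):\hat\phi_z>0\}$. The projections of $c_S^k/\mu^k$ onto $\operatorname{null}(A_S)$ converge to some $\hat w$, and $\hat x_S$ is the unique solution of*

$$\min\Big\{\hat wx_S-\sum_{i\in S}\ln x_i:\ A_Sx_S=b,\ x_S>0\Big\}.\tag{7}$$

**Proof:** The first condition is necessary because $b^k=Ax^k$. Assume that it holds. Then $\mathcal P_b\ne\emptyset$. By (2) and Lemma 2.4, the points $\xi^k=x(\mu^k,b,c^k)$ satisfy

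$$\|x^k-\xi^k\|\le\chi\|b^k-b\|,\qquad\Psi(\xi^k)=\Phi_b(\mu^k,c^k).$$

Corollary 3.1 now gives the equivalence, the formula for $\hat x$, and the upper bound in (6). The lower bound follows from $\|b^k-b\|\le\|A\|\|x^k-\hat x\|$ and

$$\|\Phi_b(\mu^k,c^k)-\hat\Phi\|\le C\|\xi^k-\hat x\|\le C(1+\chi\|A\|)\|x^k-\hat x\|.$$

We have $\hat\phi_z>0$ exactly when $\sigma(z)\subseteq\sigma(\hat x)$, and $\hat x$ is a nonnegative combination of such $z$. Hence $\sigma(\hat x)=S$. By (1), $c_S^k/\mu^k$ and $(x_S^k)^{-1}$ have the same projection onto $\operatorname{null}(A_S)$. So $\hat w$ exists and is the projection of $\hat x_S^{-1}$. This is the optimality condition of the strictly convex program (7). ∎

The criterion is especially short when the costs converge.

**Corollary 3.2** *In Theorem 3.2, suppose that $b^k\to b$, $c^k\to c\in\mathcal G^2$ and $\mu^k\to0$. Let $V^*$ be the vertex set of the optimal face $\mathcal P^*$ for $(b,c)$. Then $x^k$ converges if and only if*

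$$\frac{c^kv-\min_{u\in V^*}c^ku}{\mu^k}$$

*converges in $[0,\infty]$ for every $v\in V^*$.*

**Proof:** For $z\in Z\setminus V^*$ we have $g_z(c^k)\to g_z(c)>0$. Hence $\phi_z(\mu^k,c^k)\to0$, and for large $k$ the displayed numerator is $g_v(c^k)$. ∎

If $c^k=c+\tau^k\delta c$, each of these quotients is a constant multiple of $\tau^k/\mu^k$. The constants all vanish exactly when $\delta c\,x$ is constant on $\mathcal P^*$. This recovers Theorem 1.1.

**Example 3.1** Example 5.1 of [5] takes the unit cube with $c^k=(1/k,1/\sqrt k,1/\sqrt k)$ and $\mu^k=1/k$, and analyzes it through nested subproblems. The gap vector has the entries

$$\phi_v=\frac1{1+v_1+\sqrt k(v_2+v_3)},\qquad v\in\{0,1\}^3.$$

These converge, and (7) gives the limit $((3-\sqrt5)/2,0,0)$. By (6), the error is of exact order $k^{-1/2}$.

The set $Z$ can be exponentially large. If the error bound is not needed, $n$ linear-fractional programs suffice. Their values are a variant of the max central path of [1].

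**Corollary 3.3** *In Theorem 3.2, suppose that $b^k\to b$, and put*

$$m_i^k=\sup_{u\in\mathcal P_b}\frac{\mu^ku_i}{\mu^k+c^ku-\min_{x\in\mathcal P_b}c^kx}.$$

*Then $x^k$ converges if and only if there is an index set $S$ such that $m_i^k\to0$ for $i\notin S$, $m_i^k=\Theta(1)$ for $i\in S$, and the projections of $c_S^k/\mu^k$ onto $\operatorname{null}(A_S)$ converge.*

**Proof:** Let $\xi^k=x(\mu^k,b,c^k)$. By (4), the fraction equals $u_i/(1+\ell_u-\kappa)$, with $\ell_u$ and $\kappa$ evaluated at $\xi^k$. Since $\ell_u\ge\kappa\ge0$, we have $1+\ell_u-\kappa\ge(1+\ell_u)/(1+\kappa)$. With (3), this gives $m_i^k\le(n+1)\xi_i^k$. The choice $u=\xi^k$ gives $m_i^k\ge\xi_i^k/(n+1)$.

Since $x^k-\xi^k\to0$, necessity follows from Theorem 3.2. Conversely, the conditions imply that $x^k$ is bounded and that each cluster point has support $S$ and solves (7). There is only one such point. ∎

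The dual points are treated by symmetry.

**Theorem 3.3** *Let $\mu^k>0$ and $(b^k,c^k)\in\mathcal G$. The dual central points $(y^k,s^k)$ converge if and only if $c^k$ converges to some $c$ and the sequences*

$$\frac{\mu^k}{\mu^k+\max\{y'b^k:y'A\le c\}-yb^k}\qquad\text{and}\qquad\frac{\mu^k}{-\eta b^k}$$

*have finite limits for every vertex $y$ and every extreme direction $\eta$ of $\{y:yA\le c\}$.*

**Proof:** Since $A$ has full row rank, $(y^k,s^k)$ converges exactly when $c^k$ and $s^k$ do. Let the rows of $G$ be a basis of $\operatorname{null}(A)$, and choose $d^k>0$ with $Ad^k=b^k$. By (1), $(s^k)^T$ is the central point with parameter $\mu^k$ for the matrix $G$, the right-hand side $G(c^k)^T$ and the cost $(d^k)^T$.

If $c^k\to c$, the map $y\mapsto s=c-yA$ is an affine bijection from $\{y:yA\le c\}$ onto the limiting feasible region, and $sd^k=cd^k-yb^k$. Up to the scaling of directions, the displayed sequences are therefore the entries of the gap vector. Theorem 3.2 applies. ∎

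## 4 Set Convergence

We say that sets $H^k$ converge to $H$ if each point of $H$ is the limit of a sequence $h^k\in H^k$, and every cluster point of any sequence $h^k\in H^k$ lies in $H$. Under a linear cost perturbation, the central paths always converge, and the limit has at most two pieces [5, Theorem 4.1]. Nonlinear perturbations can destroy convergence or create more pieces.

For a bounded face $F$ of $\mathcal P_b$ and a cost $d$, let $PCP(F,d)$ be the set of minimizers over $F$ of $dx-\eta\sum_{i\in\sigma(F)}\ln x_i$, as $\eta$ ranges over $(0,\infty)$.

**Theorem 4.1** *Let $(b^k,c^k)\in\mathcal G$, $b^k\to b$ and $c^k\to c\in\mathcal G^2$. Let $V^*$ be the vertex set of the optimal face $\mathcal P^*$ for $(b,c)$. The sets $PCP_{(b^k,c^k)}$ converge if and only if*

1. *the set $V^0=\{v\in V^*:g_v(c^k)=0\}$ is the same for all large $k$, and*
2. *$g_u(c^k)/g_v(c^k)$ converges in $[0,\infty]$ for all $u,v\in V^*\setminus V^0$.*

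*The limit then has the form*

$$\overline{PCP}_{(b,c)}\cup\bigcup_{j=1}^p\overline{PCP}(F_j,d^j),$$

*where $\mathcal P^*=F_1\supsetneq\dots\supsetneq F_{p+1}$, $0\le p\le\dim\mathcal P^*$, and $F_{j+1}$ is the set of minimizers of $d^jx$ over $F_j$. Every set of this form is the limit for some sequence $c^k\to c$.*

**Proof:** By (2), we may replace $b^k$ by $b$. By Corollary 3.1, we may then work with the curves $\Gamma^k=\{\Phi_b(\mu,c^k):\mu>0\}$.

Assume the two conditions. Partition $V^*\setminus V^0$ into classes $W_1,\dots,W_p$, placing two vertices together when the ratio of their gaps has a finite positive limit. Let $\tau_j^k$ be the gap of one fixed member of $W_j$, and order the classes so that $\tau_{j+1}^k/\tau_j^k\to0$. Put $W_0=Z\setminus V^*$, $\tau_0^k=1$ and $W_{p+1}=V^0$. For $z\in W_j$ with $j\le p$, the limit $a_z=\lim g_z(c^k)/\tau_j^k$ is finite and positive.

For $0\le j\le p$ and $\eta>0$, the limit $\Phi^j(\eta)=\lim_k\Phi_b(\eta\tau_j^k,c^k)$ exists. Its entries are $0$ on the classes before $W_j$ and $1$ on the classes after $W_j$. On $W_j$ they are $\eta/(\eta+a_v)$ for vertices and $\eta/a_r$ for directions.

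Given any $\mu^k>0$, pass to a subsequence along which each $\mu^k/\tau_j^k$ converges in $[0,\infty]$. There are three cases.

- If one limit is $\eta\in(0,\infty)$, the gap vectors tend to the corresponding $\Phi^j(\eta)$.
- If all limits are $0$ or $\infty$, and $j$ is the last index with limit $0$, the gap vectors tend to $\lim_{\eta\downarrow0}\Phi^j(\eta)$.
- If all limits are $\infty$, the gap vectors tend to $\lim_{\eta\to\infty}\Phi^0(\eta)$ when $R=\emptyset$, and they have no cluster point otherwise.

The set of limits of sequences drawn from $\Gamma^k$ is closed. Hence $\Gamma^k$ converges to the union $\Gamma$ of the closures of the curves $\Phi^0,\dots,\Phi^p$.

We next identify the pieces. We have $\Phi^0(\eta)=\Phi_b(\eta,c)$, which gives $PCP_{(b,c)}$. For $1\le j\le p$, apply Theorem 3.2 with $\mu^k=\eta\tau_j^k$. It shows that $\Psi^{-1}(\Phi^j(\eta))$ traces $PCP(F_j,d^j)$. Here $F_j$ is the face with vertex set $W_j\cup\dots\cup W_{p+1}$, and $d^j$ is the limit of the projections of $c^k_{\sigma(F_j)}/\tau_j^k$ onto $\operatorname{null}(A_{\sigma(F_j)})$, extended by zeros. For $u\in V^0$ and a vertex $v$ of $F_j$,

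$$d^j(v-u)=\lim g_v(c^k)/\tau_j^k.$$

This is positive on $W_j$ and zero on the later classes. So the minimizers of $d^jx$ over $F_j$ form $F_{j+1}$, where $F_{p+1}=\operatorname{conv}V^0$.

Conversely, suppose that $\Gamma^k\to\Gamma$. Every subsequence has a further subsequence satisfying the two conditions, and the description above then applies to $\Gamma$. In that description, $V^0$ consists of the $v\in V^*$ whose coordinate is identically $1$ on $\Gamma$. For $v\in V^*\setminus V^0$, exactly one point of $\Gamma$ has $v$-coordinate $1/2$, and its $u$-coordinate is $1/(1+\lim g_u(c^k)/g_v(c^k))$. Thus $\Gamma$ determines $V^0$ and the limits of the ratios. They are the same for all such subsequences, so the two conditions hold for the whole sequence.

Finally, given faces $F_j$ and costs $d^j$ as in the statement, take $c^k=c+\sum_jk^{-j}d^j$ for large $k$. The vertices of $F_{p+1}$ have gap zero, and each vertex in $F_j\setminus F_{j+1}$ has gap asymptotic to a positive multiple of $k^{-j}$. Since $c,d^1,\dots,d^{j-1}$ are constant on $F_j$, the construction above returns the prescribed paths. ∎

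## 5 Perturbations of the Constraint Matrix

In this section $(b,c)\in\mathcal G$ is fixed, $\mathcal P^*$ is its bounded optimal face, and $V^*$ is the vertex set of $\mathcal P^*$. Let $x^o$ and $(y^o,s^o)$ be strictly feasible. For $(A',b',c')$ near $(A,b,c)$, the matrix $A'$ has rank $m$, and the vectors

$$x^o+A'^T(A'A'^T)^{-1}(b'-A'x^o)\qquad\text{and}\qquad c'-y^oA'\tag{8}$$

are positive. So the perturbed programs are strictly feasible.

Let $\Omega$ be the set of data $\omega=(\mu,A',b',c')$ with $\mu>0$ and $(A',b',c')$ in such a neighborhood. A *data sequence* is a sequence $\omega^k=(\mu^k,A^k,b^k,c^k)$ in $\Omega$ that tends to $(0,A,b,c)$. We write $\mathcal P^k$, $\zeta^k$ and $x^k$ for its feasible regions, optimal values and central points.

**Lemma 5.1** *If $u^k\in\mathcal P^k$ and $c^ku^k-\zeta^k\to0$, then $u^k$ is bounded and its cluster points lie in $\mathcal P^*$. This holds in particular for $u^k=x^k$.*

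**Proof:** By (8), each positive point of $\mathcal P_b$ is a limit of points of $\mathcal P^k$. Hence $\limsup\zeta^k\le\min_{\mathcal P_b}cx$. The numbers $(c^k-y^oA^k)u^k=c^ku^k-y^ob^k$ are therefore bounded above, while $c^k-y^oA^k\to s^o>0$. So $u^k$ is bounded, and its cluster points are feasible and optimal. The last assertion holds because the duality gap at a central point is $n\mu^k$. ∎

A perturbation can split a vertex, so we modify the gap vector. For $v\in V^*$, let $U_v(\omega)$ be the set of vertices $u$ of $\{x\ge0:A'x=b'\}$ with $\sigma(u)\supseteq\sigma(v)$. With $\zeta'$ the perturbed optimal value, define

$$\tilde\phi_v(\omega)=\max_{u\in U_v(\omega)}\frac{\mu}{\mu+c'u-\zeta'},$$

where an empty maximum is $0$.

**Theorem 5.1** *Let $\omega^k$ be a data sequence such that, for all large $k$,*

$$\operatorname{rank}A^k_{\sigma(F)}=\operatorname{rank}A_{\sigma(F)}\quad\text{for every face $F$ of $\mathcal P^*$ with }\dim F\ge1.\tag{9}$$

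*Then $x^k$ converges if and only if $\tilde\phi_v(\omega^k)$ converges for every $v\in V^*$. The limit is then the unique $\hat x\in\mathcal P^*$ with $\psi_v(\hat x)=\lim\tilde\phi_v(\omega^k)$ for all $v\in V^*$.*

**Proof:** On $\mathcal P^*$, the entries of $\Psi$ outside $V^*$ vanish. By Corollary 3.1, $(\psi_v)_{v\in V^*}$ is therefore injective on $\mathcal P^*$. By Lemma 5.1 and passage to subsequences, it is enough to prove that $x^k\to\hat x$ implies $\tilde\phi_v(\omega^k)\to\psi_v(\hat x)$. Assume that $x^k\to\hat x$, and put $S=\sigma(\hat x)$ and $U_v^k=U_v(\omega^k)$.

*Step 1: limits of vertices.* Suppose that $p\in\mathcal P^*$ and that, for infinitely many $k$, the set $\sigma(p)$ lies in the support of a vertex of $\mathcal P^k$. Then $p\in V^*$. Otherwise $\sigma(p)$ would be the support of a face of positive dimension. The columns of $A_{\sigma(p)}$ would be dependent while those of $A^k_{\sigma(p)}$ are independent, contrary to (9).

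It follows that if vertices $u^k$ of $\mathcal P^k$ tend to $u\in\mathcal P^*$, then $u\in V^*$ and $u^k\in U_u^k$ for large $k$. If also $u^k\in U_v^k$, then $(u+v)/2$ is a vertex, so $u=v$.

*Step 2: vertices not supported in $S$.* Let $\lambda_v^k=\min\{\ell_u(x^k):u\in U_v^k\}$, with an empty minimum equal to $\infty$. Let $\kappa^k$ be the minimum of $\ell_u(x^k)$ over all vertices of $\mathcal P^k$. Applying (3) and (4) to the perturbed program gives

$$\tilde\phi_v(\omega^k)=\frac1{1+\lambda_v^k-\kappa^k},\qquad0\le\kappa^k\le n.\tag{10}$$

The minimum $\kappa^k$ is attained at the optimal vertices. By Lemma 5.1 and Step 1, for large $k$ each of these lies in some $U_v^k$. Hence $\kappa^k=\min_{v\in V^*}\lambda_v^k$ for large $k$.

Suppose that $\lambda_v^k$ is bounded along a subsequence, and let $\bar u^k\in U_v^k$ attain it. By (4), $c^k\bar u^k-\zeta^k\le\mu^k\lambda_v^k\to0$. Lemma 5.1 and Step 1 then give $\bar u^k\to v$. The ratios $\bar u_i^k/x_i^k$ are bounded, so $\sigma(v)\subseteq S$.

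Consequently, if $\sigma(v)\not\subseteq S$, then $\lambda_v^k\to\infty$ and $\tilde\phi_v(\omega^k)\to0=\psi_v(\hat x)$. If $\hat x$ is a vertex, the only remaining case is $v=\hat x$. Then $\lambda_v^k=\kappa^k$ for large $k$, and $\tilde\phi_v(\omega^k)=1=\psi_v(\hat x)$.

*Step 3: vertices supported in $S$.* We may now assume that $\hat x$ is not a vertex. By (9), $A_S^k$ eventually has the rank of its limit $A_S$, so the pseudoinverses $(A_S^k)^+$ are bounded. Consider the linear program

$$\theta^k=\min\Big\{\sum_{j\notin S}u_j/x_j^k:\ A^ku=b^k,\ u_j\ge0\text{ for }j\notin S\Big\},$$

in which $u_S$ is free. The point $x^k$ is feasible, so $0\le\theta^k\le n$. A minimizer $q^k$ satisfies $0\le q_j^k\le nx_j^k\to0$ for $j\notin S$. We claim that

$$\lambda_v^k-\theta^k\to\ell_v(\hat x)\qquad\text{whenever }v\in V^*\text{ and }\sigma(v)\subseteq S.\tag{11}$$

Let $F^k$ be the face of $\mathcal P^k$ on which $\sum_{j\notin S}u_j/x_j^k=\theta^k$. For $0<\delta<1$ put $p=(1-\delta)v+\delta\hat x$, so that $p_S>0$. The vector $A_S^k(q_S^k-p_S)$ tends to $b-A_Sp_S=0$. Define $p^k$ to agree with $q^k$ outside $S$, and put

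$$p_S^k=p_S+(A_S^k)^+A_S^k(q_S^k-p_S).$$

Then $A^kp^k=b^k$ and $p^k\to p$. Hence $p^k\in F^k$ for large $k$.

Let $u^k$ be a vertex of $F^k$ that minimizes $\sum_{i\notin\sigma(v)}u_i$. Comparison with $p^k$, for arbitrarily small $\delta$, shows that this sum tends to zero. The columns of $A_{\sigma(v)}$ are independent, so $u^k\to v$. Thus $u^k\in U_v^k$ for large $k$, and

$$\lambda_v^k-\theta^k\le\sum_{i\in S}u_i^k/x_i^k\to\ell_v(\hat x).$$

In particular, $\lambda_v^k$ is eventually bounded. By Step 2 its minimizers $\bar u^k$ tend to $v$, and

$$\lambda_v^k-\theta^k\ge\sum_{i\in S}\bar u_i^k/x_i^k\to\ell_v(\hat x).$$

This proves (11). Taking the minimum over $v$ gives $\kappa^k-\theta^k\to\kappa(\hat x)$, and (10) completes the proof. ∎

Call an edge $E$ of $\mathcal P^*$ *nondegenerate* if $\operatorname{rank}A_{\sigma(E)}=m$, or equivalently if $|\sigma(E)|=m+1$. We show next that one degenerate edge defeats every test of the following kind.

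**Definition 5.1** *A function $f:\Omega\to\mathbb R$ is piecewise rational if there are finitely many pairs of real polynomials $(P_l,Q_l)$ such that, at each $\omega$, some $l$ satisfies $Q_l(\omega)\ne0$ and $f(\omega)=P_l(\omega)/Q_l(\omega)$. A rational test is a family $\mathcal F$ of such functions with the following property: for every data sequence, $x^k$ converges if and only if $f(\omega^k)$ converges in $[-\infty,\infty]$ for all $f\in\mathcal F$.*

The family may be infinite, and no condition is placed on the shape of the pieces.

Let $E=\{\bar x+th:|t|\le1\}$ be a degenerate edge of $\mathcal P^*$. Put $S=\sigma(E)$ and $\nu=m-\operatorname{rank}A_S\ge1$. For $\alpha>1$ and $|t|<1$ define

$$L(\alpha,t)=\sum_{i\in S}\frac{h_i}{\bar x_i+th_i}+\frac{\nu}{\alpha+t}.$$

We have $\partial L/\partial t<0$. As a rational function of $t$, $L$ has poles at $1$, $-1$ and $-\alpha$. All residues are positive, so no pole cancels, and the degree in $t$ is at least three.

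**Lemma 5.2** *There are data $\omega(\epsilon,\alpha,\gamma)$, polynomial in $(\epsilon,\alpha,\gamma)$, with the following properties. For fixed $(\alpha,\gamma)$, they lie in $\Omega$ for small $\epsilon>0$ and tend to $(0,A,b,c)$ as $\epsilon\downarrow0$. If $\alpha>1$, $|t|<1$ and $\gamma=L(\alpha,t)$, then their central points tend to $\bar x+th$.*

**Proof:** Let $(y^*,s^*)$ be an optimal vertex of the dual. The columns of $A$ with $s_j^*=0$ have rank $m$, and by complementary slackness they include those in $S$. Choose a set $J$ of $\nu$ further such indices so that $A_T$ has rank $m$, where $T=S\cup J$. Since $\operatorname{null}(A_S)$ is a line, $|T|=m+1$.

Let $e^J$ be the indicator column of $J$, and let $\pi$ be the indicator row of the complement of $T$. Let $a$ be a row supported in $S$ with $ah=1$. Put $p=\bar x+\epsilon\alpha e^J$ and $h'=h+\epsilon e^J$, and define

$$\mu=\epsilon^3,\qquad A'=A-\epsilon Ae^Ja,\qquad b'=A'p,\qquad c'=y^*A'+s^*+\epsilon\pi+\epsilon^3\gamma a.$$

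These data tend to $(0,A,b,c)$, and $A'h'=0$.

Let $x$ be the central point, which stays bounded by Lemma 5.1. Both $s^*$ and $\pi$ vanish on $T$, while $p$ and $h'$ are supported in $T$. Applying the last condition in (1) to $x-p\in\operatorname{null}(A')$ gives

$$\ell_p(x)+\epsilon^{-3}s^*x+\epsilon^{-2}\pi x=n-\gamma a(x-p)=O(1).$$

All terms on the left are nonnegative. Hence $x_j=O(\epsilon^2)$ for $j\notin T$, and each component of $x_S$ stays away from zero.

The matrices $A_T'$ tend to a matrix of rank $m$, their null spaces are spanned by $h_T'$, and $A_T'(x-p)_T=O(\epsilon^2)$. Therefore

$$x=p+t_\epsilon h'+O(\epsilon^2)$$

for some $t_\epsilon$. The bounds on $x_S$ keep $t_\epsilon$ in a compact subset of $(-1,1)$ for small $\epsilon$. For $j\in J$ we have $x_j=\epsilon(\alpha+t_\epsilon)+O(\epsilon^2)$. Applying (1) to $h'$ now gives

$$\gamma=\sum_{i\in S}\frac{h_i}{x_i}+\sum_{j\in J}\frac{\epsilon}{x_j}=L(\alpha,t_\epsilon)+O(\epsilon).$$

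Since $L(\alpha,\cdot)$ is strictly decreasing, $t_\epsilon\to t$. ∎

The variables in $J$ vanish in the limit, yet they leave behind the term $\nu/(\alpha+t)$. The next lemma shows that this term cannot be eliminated by a rational expression.

**Lemma 5.3** *If $\varrho(\alpha,\gamma)$ is a nonconstant rational function, then $\varrho(\alpha,L(\alpha,t))$ is not independent of $\alpha$.*

**Proof:** The map $(\alpha,t)\mapsto(\alpha,L(\alpha,t))$ has open image. So the composition is well defined, and a nonzero rational function stays nonzero after this substitution.

Suppose that the composition is independent of $\alpha$. Differentiation gives $\varrho_\alpha=\nu\varrho_\gamma/(\alpha+t)^2$ at $(\alpha,L(\alpha,t))$. If either partial derivative were identically zero, both would be, and $\varrho$ would be constant. Hence

$$(\alpha+t)^2=\nu\,(\varrho_\gamma/\varrho_\alpha)\big(\alpha,L(\alpha,t)\big).$$

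Fix $\alpha>1$ outside the finite set on which this identity cannot be specialized. The left side has degree two in $t$. Degrees of rational functions of one variable multiply under composition, so the right side has degree zero or at least three. This is a contradiction. ∎

**Theorem 5.2** *For $(b,c)\in\mathcal G$, the following are equivalent:*

1. *Every edge of $\mathcal P^*$ is nondegenerate.*
2. *The family $\{\tilde\phi_v:v\in V^*\}$ is a rational test.*
3. *A rational test exists.*

**Proof:** Assume statement 1. Each face $F$ of $\mathcal P^*$ of positive dimension contains an edge, so $A_{\sigma(F)}$ has rank $m$. Hence every data sequence satisfies (9). By Cramer's rule, each $\tilde\phi_v$ is piecewise rational. Statement 2 now follows from Theorem 5.1, and it implies statement 3.

Suppose that $\mathcal F$ is a rational test and that $E$ is a degenerate edge. Fix $f\in\mathcal F$. Whenever $x^k$ converges, so does $f(\omega^k)$. Interleaving two data sequences shows that this limit depends only on $\lim x^k$. Let $\rho(t)\in[-\infty,\infty]$ be its value when $x^k\to\bar x+th$. By Lemma 5.2, $\rho$ is defined on $(-1,1)$.

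The function $\rho$ is continuous. To see this, let $t_k\to t$ and fix a metric for the topology of $[-\infty,\infty]$. Choose $\omega^k$ within $1/k$ of $(0,A,b,c)$ so that $x^k$ is within $1/k$ of $\bar x+t_kh$ and $f(\omega^k)$ is within $1/k$ of $\rho(t_k)$. Then $x^k\to\bar x+th$, so $\rho(t_k)\to\rho(t)$.

We next show that $\rho$ has finite range. Substitute $\omega(\epsilon,\alpha,\gamma)$ into the quotients $P_l/Q_l$ that define $f$. Discard those whose denominator becomes the zero polynomial, since they are never used on this family. Let $\Delta(\alpha,\gamma)$ be the product of the lowest-order coefficients in $\epsilon$ of all remaining nonzero numerators and denominators. On the set where $\Delta\ne0$, each quotient tends, as $\epsilon\downarrow0$, either to $\pm\infty$ or to a rational function $\varrho_l(\alpha,\gamma)$.

For fixed $(\alpha,\gamma)$, some one quotient agrees with $f$ along a sequence $\epsilon\downarrow0$. Therefore, whenever $\alpha>1$ and $\Delta(\alpha,L(\alpha,t))\ne0$,

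$$\rho(t)=\pm\infty\quad\text{or}\quad\rho(t)=\varrho_l(\alpha,L(\alpha,t))\text{ for some }l.\tag{12}$$

A nonzero polynomial in $(\alpha,t)$ vanishes identically in $\alpha$ for only finitely many $t$. So, for $t$ outside a finite set, $\Delta(\alpha,L(\alpha,t))$ is a nonzero rational function of $\alpha$. By Lemma 5.3, we may enlarge the finite set so that each nonconstant $\varrho_l$ also gives a nonconstant rational function of $\alpha$.

For such a $t$, choose $\alpha>1$ at which $\Delta(\alpha,L(\alpha,t))\ne0$ and none of these nonconstant functions equals $\rho(t)$. Only finitely many $\alpha$ are excluded. By (12), $\rho(t)$ is $\pm\infty$ or the value of one of the constant $\varrho_l$. Thus $\rho$ has finite range. Being continuous, it is constant.

Now interleave two data sequences from Lemma 5.2, one for $t=0$ and one for $t=1/2$. Every $f\in\mathcal F$ converges along the resulting sequence, but the central points do not. This contradicts the assumption that $\mathcal F$ is a rational test. ∎

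**Example 5.1** Take

$$A=\begin{pmatrix}1&1&0&0\\0&0&1&-1\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix},\qquad c=(0,0,1,1).$$

These data are admissible, and $\mathcal P^*$ is an edge with support $\{1,2\}$. For a data sequence with $A^k=A$, Corollary 3.2 says that $x^k$ converges exactly when $(c_1^k-c_2^k)/\mu^k$ converges in $[-\infty,\infty]$. The edge is degenerate, because $A_{\{1,2\}}$ has rank one. So no rational test exists once $A$ is allowed to vary.

## 6 Conclusions and Future Research

For a fixed matrix and admissible data, the right-hand side and the gap vector decide whether central points converge, and they determine the error up to a constant depending on $(A,b)$. This answers the question raised in [5]. When the right-hand sides converge and the costs tend to an admissible limit, ratios of gaps decide whether whole paths converge. When the matrix also varies, with admissible limiting data and $\mu^k\to0$, a rational test exists exactly when the optimal face has no degenerate edge. Degenerate vertices are not an obstruction.

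Two matters are not settled here. We have not proved a two-sided error bound under matrix perturbations. We also give no test for data sequences that violate (9). By Theorem 5.2, a test covering all data sequences in the presence of a degenerate edge must go beyond limits of piecewise rational functions.
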